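\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo}

\newcommand{\RR}{\mathbb R}
\newcommand{\RX}{\left]-\infty,+\infty\right]}
\newcommand{\To}{\rightrightarrows}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\menge}[2]{\big\{#1 \mid #2\big\}}
\newcommand{\DC}{\mathcal D}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\closu}{cl}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\textup{\theenumi}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

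\begin{document}

\title{{\sffamily Nearly convex sets in Banach spaces: domains of monotone operators, domains of subdifferentials, and locally uniformly rotund norms}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
In every real Banach space, a set with nonempty interior is the domain of a maximally monotone operator if and only if it is an $F_\sigma$ set lying between an open convex set and its closure. The same description holds for subdifferentials of convex functions if and only if the space has an equivalent locally uniformly rotund norm. The first result rests on the construction of a locally uniformly monotone operator on every Banach space, including spaces with no equivalent strictly convex norm.
\end{abstract}

\section{Introduction}

Minty proved in 1961 that the domain of a maximally monotone operator on $\RR^n$ is nearly convex \cite{minty}. Rockafellar extended this to every Banach space, provided that the domain has an interior point \cite{Rocklocal}; see also \cite{Rockvirtual,phelps,BY}. These theorems underlie the use of nearly convex sets in monotone operator theory and optimization \cite{bmw,ThieuYen}.

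The converse was taken up by Moffat, Moursi and Wang \cite{MMW}. Building on an example of Rockafellar \cite[page~218]{Rock70}, they showed that a planar polyhedral set with nonempty interior remains the domain of a subdifferential when its edges are deleted and its vertices kept. They also treated open convex sets, closed convex sets and suitable intersections of these in $\RR^n$. They asked whether all convex sets, or all nearly convex sets, occur as domains or ranges, and what distinguishes the sets that arise from subdifferentials from those that arise from maximally monotone operators.

We answer these questions for domains in the setting of Rockafellar's theorem. Let $X$ be any real Banach space. Among the sets $E$ that lie between a nonempty open convex set and its closure, we prove the following.
\begin{itemize}
\item $E$ is the domain of a maximally monotone operator if and only if it is a countable union of closed sets (Theorem~\ref{t:mono}).
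\item $E$ is the domain of a subdifferential if and only if it is a countable union of zero sets of differences of Lipschitz convex functions (Theorem~\ref{t:sub}).
\item The two classes of domains coincide if and only if $X$ has an equivalent locally uniformly rotund norm (Theorem~\ref{t:lur}).
\end{itemize}
Thus the converse of Rockafellar's theorem needs no geometric assumption, while its counterpart for subdifferentials is equivalent to one of the central properties of renorming theory. In $\ell^\infty$, a bounded convex set separates the two classes.

The reason for the difference is Theorem~\ref{t:lum}: \emph{every} Banach space carries an everywhere defined, locally uniformly monotone operator. The usual source of such operators is the duality mapping of a locally uniformly rotund norm, but some Banach spaces do not even have an equivalent strictly convex norm \cite{Day}. We are not aware of an earlier construction of an everywhere defined strictly monotone operator on such a space. The earlier ideas that enter the proofs are credited in Remarks~\ref{r:gossez} and~\ref{r:renorm} and before Lemma~\ref{l:cep}.

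The paper proceeds as follows. Section~\ref{s:prelim} fixes notation and collects known facts. Locally uniformly monotone operators are constructed in Section~\ref{s:lum}. Sections~\ref{s:mono} and~\ref{s:sub} characterize the two classes of domains, and Section~\ref{s:lur} determines when they agree. Section~\ref{s:app} treats reflexive spaces, $\RR^n$ and two examples. We close with open problems in Section~\ref{s:open}.

\section{Preliminaries}\label{s:prelim}

\subsection{Notation and terminology}

Throughout, $X$ is a real Banach space with dual $X^*$, and $B(x,r)$ is the closed ball with center $x$ and radius $r$. Closure, interior and boundary are written $\closu$, $\inte$ and $\bd$. An $F_\sigma$ set is a countable union of closed sets.

A set is \emph{nearly convex} if it lies between a convex set and the closure of that set. In infinite dimensions the appropriate notion is the following.

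\begin{definition}[solid near convexity]
A set $E\subseteq X$ is \emph{solidly nearly convex} if there is a nonempty open convex set $U$ with $U\subseteq E\subseteq\closu U$.
\end{definition}

In this case $C:=\closu E$ is convex and $\inte C=U\subseteq E$.

\begin{example}
If $\varphi$ is a discontinuous linear functional on $X$, then $X\setminus\{0\}$ contains the dense convex set $\varphi^{-1}(1)$. So $X\setminus\{0\}$ is open and nearly convex, but it is not solidly nearly convex.
\end{example}

An operator $A\colon X\To X^*$ is \emph{monotone} if $\scal{x-y}{x^*-y^*}\ge0$ for all $(x,x^*)$ and $(y,y^*)$ in its graph $\gra A$. It is \emph{maximally monotone} if, in addition, it has no proper monotone extension. Its domain is $\dom A:=\menge{x}{Ax\ne\varnothing}$. A \emph{subdifferential domain} is a set $\dom\partial f$, where $f\colon X\to\RX$ is proper, lower semicontinuous and convex. The normal cone operator of a closed convex set $C$ is $N_C$.

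If $C$ is closed and convex and $0\in\inte C$, its \emph{gauge} $p(x):=\inf\menge{t>0}{x\in tC}$ is sublinear and Lipschitz, with $C=\{p\le1\}$ and $\inte C=\{p<1\}$. Every $z^*\in\partial p(z)$ satisfies $z^*\le p$ and $\scal{z}{z^*}=p(z)$.

\begin{definition}
A norm is \emph{locally uniformly rotund (LUR)} if $x_j\to x$ whenever $\|x_j\|\to\|x\|$ and $\|(x+x_j)/2\|\to\|x\|$. A monotone mapping $M\colon X\to X^*$ is \emph{locally uniformly monotone} if $x_j\to x$ whenever $\scal{x_j-x}{Mx_j-Mx}\to0$.
\end{definition}

It suffices to test the LUR property on unit vectors. A locally uniformly monotone mapping is strictly monotone: $\scal{x-y}{Mx-My}>0$ when $x\ne y$.

\begin{definition}
Let $\DC$ be the space of differences of two Lipschitz convex functions on $X$. A \emph{d.c.\ zero set} is a set $\{d=0\}$ with $d\in\DC$.
\end{definition}

The identity $\max\{g-h,g'-h'\}=\max\{g+h',g'+h\}-(h+h')$ shows that $\DC$ is a vector lattice. Considering $\min\{|d|,|d'|\}$, we see that finite unions of d.c.\ zero sets are d.c.\ zero sets.

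\subsection{Auxiliary results on monotone operators}

\begin{fact}[Rockafellar]\label{f:rock}
The following hold:
\begin{enumerate}
\item \emph{\cite[Theorem~1]{Rocklocal}} If $A\colon X\To X^*$ is maximally monotone and $\inte\dom A\ne\varnothing$, then $\dom A$ is solidly nearly convex.
\item \emph{\cite{Rockmax}} The subdifferential of a proper lower semicontinuous convex function on $X$ is maximally monotone.
\end{enumerate}
\end{fact}

\begin{fact}[Debrunner--Flor]\label{f:df}
\emph{(See \cite{DF} or \cite[Lemma~1.7]{phelps}.)}
Let $K\subseteq X^*$ be nonempty, convex and weak$^*$ compact, and let $G\subseteq X\times K$ be monotone. For every $x\in X$ there is $x^*\in K$ such that $G\cup\{(x,x^*)\}$ is monotone.
\end{fact}

By Zorn's lemma, a monotone mapping from a subset of $X$ into a ball of $X^*$ therefore extends to a monotone mapping on all of $X$.

\begin{fact}[Stampacchia]\label{f:stamp}
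\emph{\cite{Stamp}}
Let $\beta$ be a bilinear form on $\RR^n$ with $\beta(a,a)>0$ for $a\ne0$, and let $P\subseteq\RR^n$ be nonempty, closed and convex. Then some $a\in P$ satisfies $\beta(a,b-a)\ge0$ for all $b\in P$.
\end{fact}

The next observation is folklore.

\begin{lemma}\label{l:fsigma}
The domain of a maximally monotone operator $A$ is an $F_\sigma$ set.
\end{lemma}
\begin{proof}
Let $x_j\to x$ and $x_j^*\in Ax_j$ with $\|x_j^*\|\le n$. If $x^*$ is a weak$^*$ cluster point of $(x_j^*)$, then $\|x^*\|\le n$ and $\gra A\cup\{(x,x^*)\}$ is monotone, so $x^*\in Ax$. Hence $\menge{x}{(\exists x^*\in Ax)\ \|x^*\|\le n}$ is closed for every $n$.
\end{proof}

\subsection{Auxiliary results on norms and convex functions}

\begin{fact}\label{f:renorm}
\emph{(See \cite{Troy}, \cite{Day} and \cite[Chapters~II and~VII]{DGZ}.)}
\begin{enumerate}
\item\label{f:renorm:1} Separable spaces and reflexive spaces have equivalent LUR norms.
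\item\label{f:renorm:2} $\ell^\infty$ has an equivalent strictly convex norm, but no equivalent LUR norm.
\item\label{f:renorm:3} If $\Lambda$ is uncountable, then $\ell^\infty(\Lambda)$ has no equivalent strictly convex norm.
\end{enumerate}
\end{fact}

A family of subsets of a metric space is \emph{discrete} if every point has a neighborhood that meets at most one member. A set is \emph{regular open} if it is the interior of its closure.

\begin{fact}[Stone]\label{f:stone}
\emph{\cite[Theorem~4.4.3]{Eng}}
Every metric space has a base that is a countable union of discrete families.
\end{fact}

Replacing each member by the interior of its closure, we may take the members of this base to be regular open. The union of a discrete family of regular open sets is regular open, and its boundary is the union of their boundaries, since both assertions are local.

Set $\theta(t):=\ln(1+e^t)$. This function is strictly convex, strictly increasing and $1$-Lipschitz, and $\theta(t)\ge\max\{t,0\}$. For a convex function $g\colon X\to\RR$ write
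\[
\Delta_g(x,y):=g(x)+g(y)-2g\big(\tfrac{x+y}{2}\big)\ge0 .
\]

\begin{lemma}\label{l:mid}
Let $g\colon X\to\RR$ be Lipschitz and convex, let $(x_j)$ be bounded, and suppose that $\Delta_{\theta\circ g}(x,x_j)\to0$. Then
\begin{equation}\label{e:osc}
\sup_{z\in[x,x_j]}|g(z)-g(x)|\to0 .
\end{equation}
\end{lemma}
\begin{proof}
Put $u:=g(x)$, and let $(v,w)$ be a cluster point of the bounded sequence $\big(g(x_j),g(\tfrac{x+x_j}2)\big)$. Then $\theta(u)+\theta(v)=2\theta(w)\le2\theta(\tfrac{u+v}2)$. This forces $v=u$, and then $w=u$. So both coordinates of the sequence tend to $u$. Finally, a convex function that is within $\eta$ of $u$ at the endpoints and the midpoint of a segment is within $3\eta$ of $u$ on the whole segment.
\end{proof}

\section{Locally uniformly monotone operators}\label{s:lum}

We represent each vector as a nonnegative combination of points of the unit ball. The representation is selected by a variational inequality that favors the early points in a well-ordering, and the operator is a Lagrange multiplier of this problem.

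Enumerate $B(0,1)$ as $(e_\alpha)_{\alpha<\kappa}$, where $\kappa$ is an ordinal. Write $\ell^1:=\ell^1(\kappa)$, with positive cone $\ell^1_+$ and the usual pairing with $\ell^\infty(\kappa)$. For $a\in\ell^1$ define
\[
s(a):=\sum_\alpha a_\alpha,\qquad Qa:=\sum_\alpha a_\alpha e_\alpha,\qquad (La)_\alpha:=\sum_{\beta\le\alpha}a_\beta .
\]
The linear maps $Q\colon\ell^1\to X$ and $L\colon\ell^1\to\ell^\infty(\kappa)$ have norm at most one, and
\begin{equation}\label{e:quad}
\scal{a}{La}=\tfrac12 s(a)^2+\tfrac12\|a\|_2^2 .
\end{equation}
For $a,b\in\ell^1_+$ we have $\|b-a\|_1=s(b)-s(a)+2\sum_\alpha(a_\alpha-b_\alpha)^+$, and $(a_\alpha-b_\alpha)^+\le a_\alpha$. This gives Scheff\'e's lemma in $\ell^1_+$, for limits along any filter:
\begin{equation}\label{e:scheffe}
b\to a\ \text{coordinatewise and}\ s(b)\to s(a)\quad\Rightarrow\quad\|b-a\|_1\to0 .
\end{equation}
For $x\in X$, let $P(x)$ be the set of finitely supported $b\in\ell^1_+$ with $Qb=x$. It contains an element $b^x$ with at most one nonzero coordinate and with $s(b^x)=\|x\|$.

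\begin{lemma}\label{l:vi}
For every $x\in X$ there is $a\in\ell^1_+$ such that $Qa=x$, $s(a)\le2\|x\|$, and
\begin{equation}\label{e:vi}
(\forall b\in P(x))\quad \scal{a}{La}\le\scal{b}{La}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\mathcal I$ be the family of nonempty finite subsets of $\kappa$ that contain the support of $b^x$. For $I\in\mathcal I$, let $P_I$ consist of the elements of $P(x)$ supported in $I$. By \eqref{e:quad} and Fact~\ref{f:stamp}, there is $a^I\in P_I$ with
\begin{equation}\label{e:viI}
(\forall b\in P_I)\quad \scal{a^I}{La^I}\le\scal{b}{La^I}.
\end{equation}
Taking $b=b^x$ gives $\tfrac12s(a^I)^2\le\|x\|\,s(a^I)$, so $s(a^I)\le2\|x\|$.

Fix an ultrafilter on $\mathcal I$ that contains $\menge{J\in\mathcal I}{J\supseteq I}$ for every $I$. All limits in this proof are taken along it. Set
\[
\sigma:=\lim_I s(a^I),\qquad a_\alpha:=\lim_I a^I_\alpha,\qquad G_\alpha:=\lim_I\,(La^I)_\alpha .
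\]
Then $a\in\ell^1_+$, $s(a)\le\sigma\le2\|x\|$, and $G$ is nondecreasing with values in $[0,\sigma]$. The main task is to show that no mass is lost, that is, $s(a)=\sigma$.

Each $b\in P(x)$ has finite support, and $\lim_I\|a^I\|_2\ge\|a\|_2$. So \eqref{e:viI} and \eqref{e:quad} yield $\scal bG\ge\tfrac12\sigma^2+\tfrac12\|a\|_2^2$. In particular,
\begin{equation}\label{e:lower}
(\forall I\in\mathcal I)\quad\scal{a^I}{G}\ge\tfrac12\sigma^2+\tfrac12\|a\|_2^2 .
\end{equation}

We now compute the limit of the left side. Put $G_\kappa:=\sigma$ and $a_\kappa:=0$. For $\alpha\le\kappa$ define
\[
d_\alpha:=G_\alpha-\sup_{\beta<\alpha}G_\beta,\qquad T_\alpha:=\left[G_\alpha-d_\alpha,\,G_\alpha\right[ ,
\]
with $\sup\varnothing:=0$. A number $t\in\left[0,\sigma\right[$ lies in $T_\alpha$ exactly when $\alpha$ is the least index with $G_\alpha>t$. Because the indices are well ordered, the nonempty intervals $T_\alpha$ partition $\left[0,\sigma\right[$. There are countably many of them, so
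\begin{equation}\label{e:sumd}
\sum_{\alpha\le\kappa}d_\alpha=\sigma .
\end{equation}
Let $\varphi_I(t)$ be the sum of the $a^I_\beta$ over those $\beta<\kappa$ with $G_\beta>t$. Then $\scal{a^I}G=\int_0^\sigma\varphi_I(t)\,dt$. For $t\in T_\alpha$ we have $\varphi_I(t)=\sum_{\alpha\le\beta<\kappa}a^I_\beta$, and therefore
\[
\varphi(t):=\lim_I\varphi_I(t)=\sigma-G_\alpha+a_\alpha .
\]
The functions $\varphi_I$ and $\varphi$ are nonincreasing with values in $[0,2\|x\|]$. Their left Riemann sums with $N$ equal steps are thus within $2\|x\|\sigma/N$ of their integrals, uniformly in $I$. Hence the limit and the integral can be interchanged:
\begin{align*}
\lim_I\scal{a^I}G
&=\int_0^\sigma(\sigma-t)\,dt+\sum_{\alpha\le\kappa}\int_{T_\alpha}(t-G_\alpha+a_\alpha)\,dt\\
&=\tfrac12\sigma^2+\sum_{\alpha\le\kappa}\big(a_\alpha d_\alpha-\tfrac12d_\alpha^2\big).
\end{align*}
Comparison with \eqref{e:lower} gives $\sum_{\alpha\le\kappa}(a_\alpha-d_\alpha)^2\le0$. So $a_\alpha=d_\alpha$ for all $\alpha\le\kappa$, and $s(a)=\sigma$ by \eqref{e:sumd}.

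By \eqref{e:scheffe}, $a^I\to a$ in $\ell^1$. Consequently $Qa=x$, and \eqref{e:viI} passes to the limit to give \eqref{e:vi}.
\end{proof}

\begin{theorem}\label{t:lum}
For every real Banach space $X$ there are a mapping $M\colon X\to X^*$ and a metric $\rho$ on $X$ that induces the norm topology such that, for all $x,y\in X$,
\begin{equation}\label{e:lum}
\|Mx\|\le2\|x\|\qquad\text{and}\qquad\scal{x-y}{Mx-My}\ge\rho(x,y)^2 .
\end{equation}
In particular, $M$ is locally uniformly monotone.
\end{theorem}
\begin{proof}
For each $x\in X$ choose $a(x)$ as in Lemma~\ref{l:vi}, and define
\[
q_x(z):=\inf\menge{\scal{b}{La(x)}}{b\in P(z)}\qquad(z\in X).
\]
The function $q_x$ is sublinear, and $0\le q_x(z)\le\scal{b^z}{La(x)}\le2\|x\|\,\|z\|$. By the Hahn--Banach theorem there is a linear functional $Mx\le q_x$ with $\scal{x}{Mx}=q_x(x)$. Then $\|Mx\|\le2\|x\|$, and \eqref{e:vi} gives
\[
\scal{x}{Mx}\ge\scal{a(x)}{La(x)}.
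\]
Moreover, $\scal{e_\alpha}{Mx}\le q_x(e_\alpha)\le(La(x))_\alpha$ for every $\alpha$. Since $y=Qa(y)$ and $a(y)\ge0$, it follows that $\scal{y}{Mx}\le\scal{a(y)}{La(x)}$. With $c:=a(x)-a(y)$ we obtain $\scal{x-y}{Mx}\ge\scal{c}{La(x)}$. Interchanging $x$ and $y$ and adding gives
\[
\scal{x-y}{Mx-My}\ge\scal{c}{Lc}=\tfrac12s(c)^2+\tfrac12\|c\|_2^2=:\rho(x,y)^2 .
\]
The map $x\mapsto a(x)$ is injective because $Qa(x)=x$, so $\rho$ is a metric.

If $x_j\to x$ in norm, then $\rho(x_j,x)^2\le2\|x_j-x\|(\|x_j\|+\|x\|)\to0$. Conversely, if $\rho(x_j,x)\to0$, then $a(x_j)\to a(x)$ in $\ell^1$ by \eqref{e:scheffe}, and applying $Q$ gives $x_j\to x$.
\end{proof}

\begin{remark}\label{r:gossez}
For $\kappa=\omega$, the skew part of $L$ is a multiple of Gossez's operator \cite{Gossez}. Triangular operators of this kind are a standard source of counterexamples in nonreflexive spaces \cite{BBWY}. Here the skew part is what prevents the loss of mass in Lemma~\ref{l:vi}.
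\end{remark}

\section{Characterization of domains of maximally monotone operators}\label{s:mono}

We can now prove the converse of Rockafellar's theorem.

\begin{theorem}\label{t:mono}
Let $E\subseteq X$ have nonempty interior. Then the following are equivalent:
\begin{enumerate}
\item\label{t:mono:1} $E$ is the domain of a maximally monotone operator $A\colon X\To X^*$.
\item\label{t:mono:2} $E$ is a solidly nearly convex $F_\sigma$ set.
\end{enumerate}
\end{theorem}
\begin{proof}
\ref{t:mono:1}$\Rightarrow$\ref{t:mono:2}: Combine Fact~\ref{f:rock} and Lemma~\ref{l:fsigma}.

\ref{t:mono:2}$\Rightarrow$\ref{t:mono:1}: Put $C:=\closu E$. After a translation, $0\in\inte C$. Let $p$ be the gauge of $C$, and choose $\nu(z)\in\partial p(z)$ for each $z\in X$. Write $E=\bigcup_{k\ge1}F_k$, where the sets $F_k$ are closed and increasing and $0\in F_k\subseteq B(0,k)$. With $M$ and $\rho$ from Theorem~\ref{t:lum}, set
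\[
W_k:=\menge{z\in C\cap B(0,k)}{1-p(z)<2^{-k}\rho(z,F_k)^2},
\]
where $\rho(z,F_k):=\inf_{x\in F_k}\rho(z,x)$. Then $W_k\cap F_k=\varnothing$. Define
\[
A_kx:=\begin{cases}
2^{-k}Mx&\text{if }x\in F_k,\\
2^{-k}Mx+\nu(x)&\text{if }x\in W_k.
\end{cases}
\]
This mapping is monotone on $F_k$ and on $W_k$. For $x\in F_k$ and $z\in W_k$ we have $p(x)\le1$, so
\[
\scal{z-x}{A_kz-A_kx}\ge2^{-k}\rho(z,x)^2+p(z)-p(x)\ge0 .
\]
Thus $A_k$ is monotone on $F_k\cup W_k$. Its range is bounded, so by Fact~\ref{f:df} it extends to a monotone mapping $A_k\colon X\to X^*$. Each $x\in E$ lies in $F_k$ for all large $k$. Therefore
\[
Tx:=\sum_{k\ge1}A_kx\qquad(x\in E)
\]
converges in norm and defines a monotone mapping on $E$.

Let $y\in C\setminus E$. Then $p(y)=1$, and $ty\in\inte C\subseteq E$ for $0<t<1$. We claim that
\begin{equation}\label{e:blow}
\lim_{t\uparrow1}\scal{y}{T(ty)}=+\infty .
\end{equation}
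Since $M0=A_k0=0$, monotonicity gives $\scal{y}{M(ty)}\ge0$ and $\scal{y}{A_k(ty)}\ge0$ for all $k$. Fix $k\ge\|y\|$. Because $\rho$ induces the norm topology, $\rho(\cdot,F_k)$ is norm continuous and positive at $y$. Hence $ty\in W_k$ for all $t<1$ close enough to $1$, and then $\scal{y}{A_k(ty)}\ge\scal{y}{\nu(ty)}=1$. As this holds for every $k\ge\|y\|$, \eqref{e:blow} follows.

Let $A$ be a maximally monotone extension of $T+N_C$. Then $E\subseteq\dom A$. Suppose that $z^*\in Az$ for some $z\notin E$. Then $p(z)\ge1$, and we put $y:=z/p(z)\in C$.

If $y\notin E$, then $z-ty$ is a positive multiple of $y$ for $0<t<1$. Monotonicity of $A$ gives $\scal{y}{z^*}\ge\scal{y}{T(ty)}$, contrary to \eqref{e:blow}.

If $y\in E$, then $p(z)>1$, so $z-y$ is a positive multiple of $y$. As $\nu(y)\in N_C(y)$, we have $Ty+\lambda\nu(y)\in Ay$ for every $\lambda\ge0$. Hence $\scal y{z^*}\ge\scal y{Ty}+\lambda$ for every $\lambda\ge0$, which is impossible.

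Therefore $\dom A=E$.
\end{proof}

\section{Characterization of domains of subdifferential operators}\label{s:sub}

For subdifferentials, closed sets must be replaced by d.c.\ zero sets.

\begin{theorem}\label{t:sub}
Let $E\subseteq X$ have nonempty interior. Then the following are equivalent:
\begin{enumerate}
\item\label{t:sub:1} $E$ is a subdifferential domain.
\item\label{t:sub:2} $E$ is solidly nearly convex and is a countable union of d.c.\ zero sets.
\end{enumerate}
\end{theorem}
\begin{proof}
\ref{t:sub:1}$\Rightarrow$\ref{t:sub:2}: Let $E=\dom\partial f$. By Fact~\ref{f:rock}, $E$ is solidly nearly convex. Since $f$ has a continuous affine minorant, there is $n_0$ such that for $n\ge n_0$ the function
\[
f_n(x):=\inf_{y\in X}\big(f(y)+n\|x-y\|\big)
\]
is finite, convex and $n$-Lipschitz. Also $f_n\le f_{n+1}\le f$. We show that
\[
\dom\partial f=\bigcup_{n\ge n_0}\{f_n=f_{n+1}\}.
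\]
If $x^*\in\partial f(x)$ and $n\ge\max\{n_0,\|x^*\|\}$, then $f_n(x)=f(x)=f_{n+1}(x)$. Conversely, let $f_n(x)=f_{n+1}(x)$, and let $(y_j)$ be a minimizing sequence for $f_{n+1}(x)$. From
\[
f(y_j)+(n+1)\|x-y_j\|\ge f_n(x)+\|x-y_j\|
\]
we get $y_j\to x$. Lower semicontinuity gives $f(x)=f_n(x)$, and so $\varnothing\ne\partial f_n(x)\subseteq\partial f(x)$.

\ref{t:sub:2}$\Rightarrow$\ref{t:sub:1}: As before, put $C:=\closu E$, assume that $0\in\inte C$, and let $p$ be the gauge of $C$. Write $E$ as an increasing union of d.c.\ zero sets $F_k$, $k\ge1$, that contain $0$. Since $\DC$ is a vector lattice, $F_k=\{g_k=h_k\}$ with Lipschitz convex functions $h_k\le g_k$. After subtracting a common constant and scaling, both functions vanish at $0$ and are $2^{-k}$-Lipschitz. Define
\[
u_k:=\max\{g_k+p-1,\;h_k\},\qquad
f(x):=\begin{cases}\sum_{k\ge1}u_k(x)&\text{if }x\in C,\\+\infty&\text{otherwise.}\end{cases}
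\]
On $C$ we have $h_k\le u_k\le g_k$, hence $|u_k(x)|\le2^{-k}\|x\|$. So the series converges uniformly on bounded subsets of $C$, and $f$ is proper, lower semicontinuous and convex.

Let $x\in E$. Each $u_k$ has a subgradient at $x$. For all large $k$ we have $u_k(x)=h_k(x)$, so $\partial h_k(x)\subseteq\partial u_k(x)$, and the subgradient can be taken of norm at most $2^{-k}$. The sum of these subgradients belongs to $\partial f(x)$.

Let $y\in C\setminus E$. Then $p(y)=1$ and $h_k(y)<g_k(y)$, so $u_k=g_k+p-1$ in a neighborhood of $y$ that depends on $k$. Given $N$, choose $t\in\left]0,1\right[$ so that $ty$ lies in the first $N$ of these neighborhoods. For $k\le N$,
\[
u_k(ty)-u_k(y)\le(1-t)\big(2^{-k}\|y\|-1\big).
\]
For $k>N$, convexity gives
\[
u_k(ty)-u_k(y)\le(1-t)\big(u_k(0)-u_k(y)\big)\le(1-t)2^{-k}\|y\|.
\]
Thus $f(ty)-f(y)\le(1-t)(\|y\|-N)$. Any $y^*\in\partial f(y)$ would satisfy $\scal y{y^*}\ge N-\|y\|$ for every $N$. Hence $\partial f(y)=\varnothing$, and $\dom\partial f=E$.
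\end{proof}

\section{Nearly convex sets and locally uniformly rotund norms}\label{s:lur}

We now compare Theorems~\ref{t:mono} and~\ref{t:sub}. The first lemma uses the infimal convolution device of Cepedello Boiso \cite{Cep}.

\begin{lemma}\label{l:cep}
If the norm of $X$ is LUR, then every nonempty bounded closed set $F\subseteq X$ is a d.c.\ zero set.
\end{lemma}
\begin{proof}
Put $g:=\theta\circ\|\cdot\|$ and $h(x):=\sup_{v\in F}\big(2g(\tfrac{x+v}2)-g(v)\big)$. Then $h\le g$, both functions are convex and $1$-Lipschitz, and
\[
g(x)-h(x)=\inf_{v\in F}\Delta_g(x,v).
\]
This vanishes on $F$. If it vanishes at $x$, then by Lemma~\ref{l:mid} there are $v_j\in F$ with $\|v_j\|\to\|x\|$ and $\|(x+v_j)/2\|\to\|x\|$. So $v_j\to x$ and $x\in F$.
\end{proof}

For the converse, fix a closed convex set $C\ne X$ with $0\in\inte C$ and gauge $p$. Its boundary $S:=\{p=1\}$ is a nonempty complete metric space. In the next two lemmas, topological notions for subsets of $S$ are relative to $S$. We call a regular open set $V\subseteq S$ \emph{fenced} if some $d\in\DC$ vanishes on the boundary of $V$ and nowhere on $V$.

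\begin{lemma}\label{l:baire}
Suppose that $\inte C\cup F$ is a subdifferential domain for every closed $F\subseteq S$. Then there is a nonempty open set $W\subseteq S$ such that every regular open set contained in $W$ is fenced.
\end{lemma}
\begin{proof}
Suppose not. Then every nonempty open subset of $S$ contains a regular open set that is not fenced. Such a set has nonempty boundary, since otherwise $d\equiv1$ would do. In particular, it is nonempty.

Put $r_k:=2^{-k}$ and $O_0:=\varnothing$. At step $k\ge1$, let $N_k$ be a maximal subset of
\[
\menge{v\in S}{\dist(v,O_{k-1})\ge r_k}
\]
whose points are at mutual distance at least $r_k$; here $\dist(v,\varnothing):=+\infty$. For each $v\in N_k$, choose a regular open subset of $S\cap B(v,r_k/4)$ that is not fenced. Let $O_k$ be the union of $O_{k-1}$ and these sets. The sets chosen in the first $k$ steps are at mutual distance at least $r_k/2$, so $O_k$ is regular open.

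Let $F:=S\setminus\bigcup_kO_k$. The chosen sets are open and pairwise disjoint, so the closed set $F$ contains all their boundaries. In particular $F\ne\varnothing$. By Theorem~\ref{t:sub}, $F$ is a countable union of sets $S\cap\{d=0\}$ with $d\in\DC$. Baire's theorem, applied in $F$, gives $w\in F$, $r>0$ and $d\in\DC$ with
\[
F\cap B(w,r)\subseteq S\cap\{d=0\}\subseteq F .
\]
A chosen set contained in $B(w,r)$ would be fenced by $d$, so there is none.

Fix $m\ge1$ with $r_m\le r$. Sets chosen after step $m$ have diameter at most $r/2$, so they do not meet $B(w,r/2)$. Since $O_m$ is regular open and $w\notin O_m$, there is $w'\in S\setminus\closu O_m$ with $\|w'-w\|<r/4$. Hence there is $\eta>0$ such that
\[
\dist(w',O_k)\ge\eta\quad\text{for all }k .
\]
Take $k$ with $r_k<\eta/2$. By maximality, $N_k$ contains a point $v$ with $\|v-w'\|<r_k$. The set chosen at $v$ shows that $\dist(w',O_k)\le5r_k/4<\eta$, a contradiction.
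\end{proof}

\begin{lemma}\label{l:norm}
Suppose that $W\subseteq S$ is nonempty and open, and that every regular open set contained in $W$ is fenced. Then $X$ has an equivalent LUR norm.
\end{lemma}
\begin{proof}
By Fact~\ref{f:stone}, there are discrete families $\mathcal B_n$ of regular open subsets of $S$, with all members contained in $W$, that together form a base of $W$. The union of $\mathcal B_n$ is regular open, so it is fenced by some $d_n=g_n-h_n$, with $g_n$ and $h_n$ Lipschitz and convex. Let $\Gamma_0$ be the countable family consisting of $p$ and the functions $g_n(r\,\cdot)$ and $h_n(r\,\cdot)$ with $r>0$ rational. Let
\[
\Omega:=\menge{x\in X}{p(x)>0,\ x/p(x)\in W},
\]
a nonempty open subset of $X$.

\emph{Claim.} If $x\in\Omega$, $(x_j)$ is bounded, and \eqref{e:osc} holds for every $g\in\Gamma_0$, then $x_j\to x$.

Put $u:=x/p(x)$, and take any $n$ and $V\in\mathcal B_n$ with $u\in V$. Let $R$ bound the norms of $x$ and of all $x_j$. We have $p(z)\to p(x)$ and $d_n(rz)\to d_n(rx)$, uniformly for $z\in[x,x_j]$, for each rational $r>0$. Therefore
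\[
\limsup_j\sup_{z\in[x,x_j]}\big|d_n(z/p(z))-d_n(u)\big|\le2R\Lip(d_n)\,\big|r-1/p(x)\big| .
\]
Letting $r\to1/p(x)$ shows that the left side is zero. Now $d_n(u)\ne0$, while $d_n$ vanishes on the boundary of $V$. So for large $j$ the connected set $\menge{z/p(z)}{z\in[x,x_j]}$ misses the boundary of $V$. It contains $u$, and hence lies in $V$. The sets $V$ form a neighborhood base at $u$, so $x_j/p(x_j)\to u$. As $p(x_j)\to p(x)$, the claim follows.

Fix $x_0\in\Omega$. Let $(\gamma_i)$ enumerate the norm together with the functions $z\mapsto g(x_0+z/m)$, where $g\in\Gamma_0$ and $m\ge1$ is an integer. Choose $c_i>0$ with $\sum_ic_i\big(\Lip(\gamma_i)+\theta(\gamma_i(0))\big)<+\infty$, and set
\[
H(x):=\sum_ic_i\big(\theta(\gamma_i(x))+\theta(\gamma_i(-x))\big).
\]
The function $H$ is even, convex and Lipschitz, and it dominates a positive multiple of the norm. So $\{H\le H(0)+1\}$ is the unit ball of an equivalent norm $|\cdot|$, and $H=H(0)+1$ on its unit sphere.

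Let $|x|=|x_j|=1$ and $|(x+x_j)/2|\to1$. Since $H$ is Lipschitz, $\Delta_H(x,x_j)\to0$. All summands of $H$ are convex, so $\Delta_{\theta\circ\gamma_i}(x,x_j)\to0$ for each $i$. By Lemma~\ref{l:mid}, \eqref{e:osc} holds for each $\gamma_i$. Choose $m$ with $x_0+x/m\in\Omega$. The claim, applied to $x_0+x/m$ and $(x_0+x_j/m)$, gives $x_j\to x$. Hence $|\cdot|$ is LUR.
\end{proof}

\begin{theorem}\label{t:lur}
Let $C\ne X$ be a closed convex subset of $X$ with nonempty interior. Then the following are equivalent:
\begin{enumerate}
\item\label{t:lur:1} $X$ has an equivalent LUR norm.
\item\label{t:lur:2} Every solidly nearly convex $F_\sigma$ subset of $X$ is a subdifferential domain.
\item\label{t:lur:3} Whenever $A\colon X\To X^*$ is maximally monotone and $\inte\dom A\ne\varnothing$, the set $\dom A$ is a subdifferential domain.
\item\label{t:lur:4} $\inte C\cup F$ is a subdifferential domain for every closed set $F\subseteq\bd C$.
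\end{enumerate}
\end{theorem}
\begin{proof}
\ref{t:lur:1}$\Rightarrow$\ref{t:lur:2}: The space $\DC$ does not change under equivalent renorming, and a nonempty $F_\sigma$ set is a countable union of nonempty bounded closed sets. Apply Lemma~\ref{l:cep} and Theorem~\ref{t:sub}.

\ref{t:lur:2}$\Leftrightarrow$\ref{t:lur:3}: This is Theorem~\ref{t:mono}.

\ref{t:lur:2}$\Rightarrow$\ref{t:lur:4}: The set $\inte C\cup F$ is solidly nearly convex and $F_\sigma$.

\ref{t:lur:4}$\Rightarrow$\ref{t:lur:1}: Translate so that $0\in\inte C$, and combine Lemmas~\ref{l:baire} and~\ref{l:norm}.
\end{proof}

\begin{remark}\label{r:renorm}
Lemma~\ref{l:norm} is close in spirit to the characterizations of LUR renormability through countable coverings and slices, due to Molt\'o, Orihuela and Troyanski \cite{MOT} and to Raja \cite{Raja}. Stone's theorem is used for renorming in \cite{OT}. Assembling a norm from countably many convex functions is a standard technique \cite{DGZ}.
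\end{remark}

\section{Applications and examples}\label{s:app}

\subsection{Separable, reflexive and Euclidean spaces}

\begin{corollary}\label{c:refl}
Let $X$ be separable or reflexive. Among subsets of $X$ with nonempty interior, the subdifferential domains, the domains of maximally monotone operators and the solidly nearly convex $F_\sigma$ sets are the same. If $X$ is reflexive, the corresponding statement holds for ranges in $X^*$.
\end{corollary}
\begin{proof}
Use Fact~\ref{f:renorm}\ref{f:renorm:1}, Fact~\ref{f:rock} and Theorems~\ref{t:mono} and~\ref{t:lur}. For ranges, apply the result in $X^*$. In a reflexive space, inversion preserves maximal monotonicity, and $(\partial f)^{-1}=\partial f^*$.
\end{proof}

The questions of \cite{MMW} were posed in $\RR^n$, where no assumption on the interior is needed.

\begin{corollary}\label{c:rn}
A subset of $\RR^n$ is the domain, or the range, of a maximally monotone operator if and only if it is a nonempty nearly convex $F_\sigma$ set. The operator can then be taken to be a subdifferential.
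\end{corollary}
\begin{proof}
By inversion it suffices to treat domains. Necessity follows from Minty's theorem \cite[Theorem~12.41]{Rock98} and Lemma~\ref{l:fsigma}. Conversely, translate a nonempty nearly convex $F_\sigma$ set $E$ so that its affine hull is a subspace $Y$. Then $E$ is solidly nearly convex in $Y$ by \cite[Theorems~6.2 and~6.3]{Rock70}. Corollary~\ref{c:refl} gives a function on $Y$ with subdifferential domain $E$. Extend it by $+\infty$ outside $Y$.
\end{proof}

For instance, the union of the open unit disk and a subset of the unit circle that is not $F_\sigma$ is convex, but it is neither a domain nor a range.

\subsection{Spaces of bounded functions}

\begin{example}
In $\ell^\infty$ there is a bounded \emph{convex} set with nonempty interior that is the domain of a maximally monotone operator but is not a subdifferential domain.

Indeed, let $C$ be the unit ball of an equivalent strictly convex norm. By Fact~\ref{f:renorm}\ref{f:renorm:2} and Theorem~\ref{t:lur}, there is a closed set $F\subseteq\bd C$ such that $E:=\inte C\cup F$ is not a subdifferential domain. Strict convexity makes $E$ convex, and Theorem~\ref{t:mono} applies to it.
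\end{example}

\begin{example}
Let $\Lambda$ be uncountable. By Theorem~\ref{t:lum}, $\ell^\infty(\Lambda)$ carries an everywhere defined strictly monotone mapping $M$. No such mapping is a selection of a subdifferential.

Indeed, suppose that $Mx\in\partial f(x)$ for all $x$. Then $f$ is finite and continuous. If $f$ were affine on a nontrivial segment, two distinct inner points $x,y$ of it would satisfy $\scal{x-y}{Mx}=f(x)-f(y)=\scal{x-y}{My}$. So $f$ is strictly convex. The set $\menge{x}{f(x)+f(-x)+\|x\|\le2f(0)+1}$ is then the unit ball of an equivalent strictly convex norm, contrary to Fact~\ref{f:renorm}\ref{f:renorm:3}.
\end{example}

\section{Discussions and open problems}\label{s:open}

For domains with nonempty interior, maximal monotonicity imposes solid near convexity and the $F_\sigma$ property, and nothing else. Cyclic monotonicity adds the requirement that the closed pieces can be cut out by convex functions. This requirement is automatic precisely in spaces with an equivalent LUR norm.

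Our results do not cover domains with empty interior in infinite dimensions, or ranges in nonreflexive spaces. They also leave the following questions.
\begin{enumerate}
\item Can the operator in Theorem~\ref{t:mono} always be chosen of Gossez's type~(D)?
\item Can the mapping in Theorem~\ref{t:lum} always be chosen norm-to-norm continuous?
\item Fix $n\ge3$. In which Banach spaces is every solidly nearly convex $F_\sigma$ set the domain of a maximally monotone operator that is $n$-cyclically monotone?
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{BBWY} H.H.\ Bauschke, J.M.\ Borwein, X.\ Wang, and L.\ Yao, ``Construction of pathological maximally monotone operators on non-reflexive Banach spaces,'' \emph{Set-Valued Var.\ Anal.}~20, pp.~387--415, 2012.

\bibitem{bmw} H.H.\ Bauschke, S.M.\ Moffat, and X.\ Wang, ``Near equality, near convexity, sums of maximally monotone operators, and averages of firmly nonexpansive mappings,'' \emph{Math.\ Program.}~139, pp.~55--70, 2013.

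\bibitem{BY} J.M.\ Borwein and L.\ Yao, ``Structure theory for maximally monotone operators with points of continuity,'' arXiv:1203.1101, 2012.

\bibitem{Cep} M.\ Cepedello Boiso, ``Approximation of Lipschitz functions by $\Delta$-convex functions in Banach spaces,'' \emph{Israel J.\ Math.}~106, pp.~269--284, 1998.

\bibitem{Day} M.M.\ Day, ``Strict convexity and smoothness of normed spaces,'' \emph{Trans.\ Amer.\ Math.\ Soc.}~78, pp.~516--528, 1955.

\bibitem{DF} H.\ Debrunner and P.\ Flor, ``Ein Erweiterungssatz f\"ur monotone Mengen,'' \emph{Arch.\ Math.}~15, pp.~445--447, 1964.

\bibitem{DGZ} R.\ Deville, G.\ Godefroy, and V.\ Zizler, \emph{Smoothness and Renormings in Banach Spaces}, Longman, 1993.

\bibitem{Eng} R.\ Engelking, \emph{General Topology}, second edition, Heldermann, 1989.

\bibitem{Gossez} J.-P.\ Gossez, ``On the range of a coercive maximal monotone operator in a nonreflexive Banach space,'' \emph{Proc.\ Amer.\ Math.\ Soc.}~35, pp.~88--92, 1972.

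\bibitem{minty} G.J.\ Minty, ``On the maximal domain of a `monotone' function,'' \emph{Michigan Math.\ J.}~8, pp.~135--137, 1961.

\bibitem{MMW} S.M.\ Moffat, W.M.\ Moursi, and X.\ Wang, ``Nearly convex sets: fine properties and domains or ranges of subdifferentials of convex functions,'' arXiv:1507.07145, 2015.

\bibitem{MOT} A.\ Molt\'o, J.\ Orihuela, and S.\ Troyanski, ``Locally uniformly rotund renorming and fragmentability,'' \emph{Proc.\ London Math.\ Soc.}~75, pp.~619--640, 1997.

\bibitem{OT} J.\ Orihuela and S.\ Troyanski, ``Deville's master lemma and Stone's discreteness in renorming theory,'' \emph{J.\ Convex Anal.}~16, pp.~959--972, 2009.

\bibitem{phelps} R.R.\ Phelps, ``Lectures on maximal monotone operators,'' \emph{Extracta Math.}~12, pp.~193--230, 1997.

\bibitem{Raja} M.\ Raja, ``On locally uniformly rotund norms,'' \emph{Mathematika}~46, pp.~343--358, 1999.

\bibitem{Rocklocal} R.T.\ Rockafellar, ``Local boundedness of nonlinear, monotone operators,'' \emph{Michigan Math.\ J.}~16, pp.~397--407, 1969.

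\bibitem{Rock70} R.T.\ Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.

\bibitem{Rockmax} R.T.\ Rockafellar, ``On the maximal monotonicity of subdifferential mappings,'' \emph{Pacific J.\ Math.}~33, pp.~209--216, 1970.

\bibitem{Rockvirtual} R.T.\ Rockafellar, ``On the virtual convexity of the domain and range of a nonlinear maximal monotone operator,'' \emph{Math.\ Ann.}~185, pp.~81--90, 1970.

\bibitem{Rock98} R.T.\ Rockafellar and R.J-B\ Wets, \emph{Variational Analysis}, Springer, corrected third printing, 2009.

\bibitem{Stamp} G.\ Stampacchia, ``Formes bilin\'eaires coercitives sur les ensembles convexes,'' \emph{C.\ R.\ Acad.\ Sci.\ Paris}~258, pp.~4413--4416, 1964.

\bibitem{ThieuYen} N.N.\ Thieu and N.D.\ Yen, ``Optimization problems with nearly convex objective functions and nearly convex constraint sets,'' arXiv:2602.09560, 2026.

\bibitem{Troy} S.L.\ Troyanski, ``On locally uniformly convex and differentiable norms in certain non-separable Banach spaces,'' \emph{Studia Math.}~37, pp.~173--180, 1971.

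\end{thebibliography}
\end{document}
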